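# Modified Logistic Regression Converges to SVM: A Proof by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jin, Yang and Hauptmann (2003) proved that their modified Logistic Regression (LR) has a unique solution, and that its optimal value and weight vector converge to those of the Support Vector Machine (SVM). We derive all three statements from one identity, obtained by completing a square. Both limits come from a single chain of inequalities, and uniqueness comes from using the identity twice. The proof needs no uniform convergence, no Hessian matrix, and no lemma on strong convexity. It also covers the multiclass version, and a few more lines give the best constant in the error bound.

## 1. Introduction

The SVM loss has a corner, and a common way to train the classifier is to round that corner off. Zhang et al. (2003) did so with a shifted and rescaled logistic loss. Their main result, Theorems 2 and 3 of that paper, says that the SVM is recovered as the rounding disappears.

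Their proof establishes uniform convergence of the objectives, shows that a Hessian matrix is positive definite, and applies the multivariate Taylor theorem. Lee and Mangasarian (2001) treated a related smoothing by means of strong convexity. Both arguments first show that two objectives are close, and then use curvature to show that their minimizers are close.

Here we freeze the slope of each loss term at the smooth solution. This produces a quadratic function that lies below the SVM objective, nearly touches it at the smooth solution, and is smallest there. The SVM solution therefore cannot be far away.

Section 2 fixes notation, states the result to be proved, and discusses earlier work. Section 3 gives the proof and the best constant. Section 4 treats several classes, and Section 5 compares the proofs.

## 2. Reviews and Related Works

### 2.1. Logistic Regression

The data are $n$ augmented vectors $\mathbf{x}_i=(1,\mathbf{x}_i^u)\in\mathbb{R}^{m+1}$ with labels $y_i\in\{+1,-1\}$. A classifier $\mathbf{w}=(b,\mathbf{w}^u)$ consists of an intercept and an unaugmented weight vector. Put

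$$t_i(\mathbf{w})=1-y_i\mathbf{w}^T\mathbf{x}_i,$$

which is an affine function of $\mathbf{w}$. For $\lambda>0$ and $\gamma>0$, modified LR minimizes

$$O_\gamma(\mathbf{w})=\frac1n\sum_{i=1}^n h_\gamma(t_i(\mathbf{w}))+\lambda\|\mathbf{w}^u\|^2,
\qquad h_\gamma(t)=\frac1\gamma\ln(1+e^{\gamma t}).$$

### 2.2. SVM

With $t_+=\max\{0,t\}$, the SVM objective is

$$O_{svm}(\mathbf{w})=\frac1n\sum_{i=1}^n t_i(\mathbf{w})_++\lambda\|\mathbf{w}^u\|^2 .$$

Neither objective penalizes the intercept. Let $\hat{\mathbf{w}}_\gamma$ be a minimizer of $O_\gamma$, and let $\bar{\mathbf{w}}$ be any minimizer of $O_{svm}$. The result of Zhang et al. (2003) has three parts, where $k=1,2,\ldots$:

- **(A)** The minimizer $\hat{\mathbf{w}}_k$ is unique.
- **(B)** $O_k(\hat{\mathbf{w}}_k)\to O_{svm}(\bar{\mathbf{w}})$.
- **(C)** $\hat{\mathbf{w}}_k^u\to\bar{\mathbf{w}}^u$, and $\bar{\mathbf{w}}^u$ is the same for all SVM solutions.

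These statements presuppose that $\hat{\mathbf{w}}_k$ exists. The Appendix checks that this happens exactly when both labels occur in the data, and that $\bar{\mathbf{w}}$ then exists too. We assume from now on that both labels occur.

### 2.3. Related Works

The shortest earlier route to (A)–(C) that we know combines three standard facts.

1. The bound $t_+\le h_\gamma(t)\le t_++\ln 2/\gamma$ makes the objectives uniformly close (see, for example, Zhang, Dai & Jordan, 2012). This gives (B).
2. A strongly convex function grows quadratically away from its minimizer (Shalev-Shwartz & Ben-David, 2014, Lemma 13.5; Bounja et al., 2026, Proposition 3). Our objectives are not strongly convex in the intercept, but once the lemma is adapted to this, it combines with the first fact to give (C).
3. The objective $O_\gamma$ is strictly convex. This gives (A).

Lee and Mangasarian (2001) argue along these lines for a squared hinge loss with a penalized intercept.

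Our argument borrows a different classical idea: the solution of a smoothed problem supplies Lagrange multipliers for the original one. This is how one bounds the duality gap on the central path of a barrier method (Boyd & Vandenberghe, 2004, Section 11.2.2), and it also appears in the smoothing method of Nesterov (2005). The slopes of the logistic loss occur as dual variables in Jaakkola and Haussler (1999). For the present loss they occur in Pinsky (2026), who studies the optimal value to first order in $1/\gamma$. Bounding the distance to a solution by a duality gap is familiar from screening rules (Fercoq et al., 2015).

In that language, our quadratic is the SVM Lagrangian up to scale, and our uniqueness step is the usual monotonicity argument. Our contribution is to reduce all of (A)–(C) to one identity for this quadratic. None of the cited results is used in the proof.

## 3. Modified Logistic Regression

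### 3.1. Approximating SVM Loss Function

The slope of the smooth loss is the sigmoid

$$h_\gamma'(t)=\frac{1}{1+e^{-\gamma t}},$$

which is strictly increasing and takes values in $(0,1)$. We need one more fact about the loss.

**Proposition 1** *For every real $t$,*

$$t_+\le h_\gamma(t)\le t\,h_\gamma'(t)+\frac{\ln2}{\gamma}.$$

**Proof** The left inequality says that $\max\{1,e^{\gamma t}\}\le1+e^{\gamma t}$. The right one says that $h_\gamma(t)-h_\gamma(0)=\int_0^t h_\gamma'(r)\,dr$ is at most $t\,h_\gamma'(t)$. This holds for either sign of $t$ because $h_\gamma'$ is increasing. ■

### 3.2. Convergence

**Theorem 2** *For every $\gamma>0$:*

*(1) The minimizer $\hat{\mathbf{w}}_\gamma$ of $O_\gamma$ is unique.*

*(2) Every minimizer $\bar{\mathbf{w}}$ of $O_{svm}$ satisfies*

$$0\le O_\gamma(\hat{\mathbf{w}}_\gamma)-O_{svm}(\bar{\mathbf{w}})\le\frac{\ln2}{\gamma}-\lambda\|\hat{\mathbf{w}}_\gamma^u-\bar{\mathbf{w}}^u\|^2 .$$

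*In particular, (A), (B) and (C) hold.*

**Proof** Write $\hat{\mathbf{w}}=\hat{\mathbf{w}}_\gamma$, $s_i=t_i(\hat{\mathbf{w}})$ and $p_i=h_\gamma'(s_i)$, and define

$$Q(\mathbf{w})=\frac1n\sum_{i=1}^n p_i\,t_i(\mathbf{w})+\lambda\|\mathbf{w}^u\|^2 .$$

Since $0<p_i<1$, we have $Q\le O_{svm}$ everywhere. By the chain rule, $\nabla Q(\hat{\mathbf{w}})=\nabla O_\gamma(\hat{\mathbf{w}})=\mathbf{0}$. So the affine function $Q(\mathbf{w})-\lambda\|\mathbf{w}^u-\hat{\mathbf{w}}^u\|^2$ has zero gradient at $\hat{\mathbf{w}}$ and is constant. This completes the square:

$$Q(\mathbf{w})=Q(\hat{\mathbf{w}})+\lambda\|\mathbf{w}^u-\hat{\mathbf{w}}^u\|^2\qquad\text{for all }\mathbf{w}. \tag{$*$}$$

(1) Let $\tilde{\mathbf{w}}$ also minimize $O_\gamma$, with its own $\tilde s_i$, $\tilde p_i$ and $\tilde Q$. Add identity $(*)$ for $Q$ at $\tilde{\mathbf{w}}$ to the same identity for $\tilde Q$ at $\hat{\mathbf{w}}$. The result is

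$$2\lambda\|\tilde{\mathbf{w}}^u-\hat{\mathbf{w}}^u\|^2+\frac1n\sum_{i=1}^n(\tilde p_i-p_i)(\tilde s_i-s_i)=0 .$$

The sigmoid is strictly increasing, so each product is positive unless $\tilde s_i=s_i$. Hence $\tilde{\mathbf{w}}^u=\hat{\mathbf{w}}^u$ and $\tilde s_1=s_1$, which forces the intercepts to agree as well.

(2) Put $d=\|\hat{\mathbf{w}}^u-\bar{\mathbf{w}}^u\|$. Then

$$\begin{aligned}
O_{svm}(\bar{\mathbf{w}})\le O_{svm}(\hat{\mathbf{w}})\le O_\gamma(\hat{\mathbf{w}})
&\le Q(\hat{\mathbf{w}})+\ln2/\gamma &&\text{(minimality; Proposition 1)}\\
&=Q(\bar{\mathbf{w}})-\lambda d^2+\ln2/\gamma &&\text{(identity }(*))\\
&\le O_{svm}(\bar{\mathbf{w}})-\lambda d^2+\ln2/\gamma &&(Q\le O_{svm}).
\end{aligned}$$

Part (1) gives (A). Letting $\gamma=k\to\infty$ in part (2) gives (B) and $\hat{\mathbf{w}}_k^u\to\bar{\mathbf{w}}^u$. A sequence has only one limit, so $\bar{\mathbf{w}}^u$ does not depend on the choice of $\bar{\mathbf{w}}$. This is (C). ■

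The proof of the main theorem is now complete. Sections 3.3 and 4 are extensions.

### 3.3. The Best Constant

Theorem 2 gives $d^2\le\ln2/(\lambda\gamma)$, which is also the bound implicit in Zhang et al. (2003). Since $(*)$ is exact, it yields more. Let

$$\kappa=\max_{a\ge0}\frac{a}{1+e^a}=0.278\ldots$$

**Theorem 3** *For every $\gamma>0$,*

$$\|\hat{\mathbf{w}}_\gamma^u-\bar{\mathbf{w}}^u\|^2\le\frac{\kappa}{2\lambda\gamma},$$

*and equality holds for some choice of the data, $\lambda$ and $\gamma$.*

**Proof** The last three steps of the chain above hold with any $\mathbf{w}$ in place of $\bar{\mathbf{w}}$. With $\gamma=k$ they read

$$O_k(\hat{\mathbf{w}}_k)+\lambda\|\mathbf{w}^u-\hat{\mathbf{w}}_k^u\|^2\le O_{svm}(\mathbf{w})+\ln2/k .$$

Letting $k\to\infty$ gives $O_{svm}(\bar{\mathbf{w}})+\lambda\|\mathbf{w}^u-\bar{\mathbf{w}}^u\|^2\le O_{svm}(\mathbf{w})$. Now fix $\gamma$, take $\mathbf{w}=\hat{\mathbf{w}}$, and add the inequality $Q(\hat{\mathbf{w}})+\lambda d^2=Q(\bar{\mathbf{w}})\le O_{svm}(\bar{\mathbf{w}})$. We get

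$$2\lambda d^2\le O_{svm}(\hat{\mathbf{w}})-Q(\hat{\mathbf{w}})
=\frac1n\sum_{i=1}^n\big((s_i)_+-p_is_i\big)
=\frac1n\sum_{i=1}^n\frac{|s_i|}{1+e^{\gamma|s_i|}}\le\frac\kappa\gamma .$$

For equality, take $m=1$, $\lambda=1/2$, and two examples with $(x_i^u,y_i)=(1,1)$ and $(-1,-1)$. Writing $\mathbf{w}=(b,v)$, we have $t_1=1-v-b$ and $t_2=1-v+b$. Thus $O_{svm}\ge1-v+v^2/2\ge1/2$, with equality at $(0,1)$, so $\bar{\mathbf{w}}^u=1$.

The objective $O_\gamma$ is even in $b$, so its unique minimizer has the form $(0,1-s)$. Stationarity in $v$ gives $s=1/(1+e^{\gamma s})$. Hence $a=\gamma s$ is the unique positive root of $a(1+e^a)=\gamma$. Choose $\gamma$ so that this root attains the maximum defining $\kappa$. Then

$$d^2=s^2=\frac{s}{1+e^{\gamma s}}=\frac{\kappa}{\gamma}=\frac{\kappa}{2\lambda\gamma}.\qquad ■$$

So $\ln2\approx0.693$ can be replaced by $\kappa/2\approx0.139$, and no smaller constant works for all problems and all $\gamma>0$.

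## 4. Multiclass Version

Zhang et al. (2003) state, without a separate proof, that (B) and (C) carry over to the multiclass SVM of Weston and Watkins (1999). Suppose that each of $C\ge2$ classes occurs in the data. Let $\mathbf{W}=(\mathbf{w}_1,\ldots,\mathbf{w}_C)$, let $\mathbf{W}^u$ collect all its entries except the intercepts, and put

$$t_{i,c}(\mathbf{W})=2-(\mathbf{w}_{y_i}-\mathbf{w}_c)^T\mathbf{x}_i\qquad(c\ne y_i).$$

The smooth objective is

$$O_{m\text{-}\gamma}(\mathbf{W})=\frac1n\sum_{i=1}^n\sum_{c\ne y_i}h_\gamma(t_{i,c}(\mathbf{W}))+\lambda\|\mathbf{W}^u\|^2,$$

and $O_{m\text{-}svm}$ has $t_+$ in place of $h_\gamma(t)$. The Appendix shows that they have minimizers $\hat{\mathbf{W}}_\gamma$ and $\bar{\mathbf{W}}$.

Identity $(*)$ and the chain in Theorem 2 use nothing about the $t_i$ except that they are affine. Each example now contributes $C-1$ terms, so the same lines give

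$$0\le O_{m\text{-}\gamma}(\hat{\mathbf{W}}_\gamma)-O_{m\text{-}svm}(\bar{\mathbf{W}})\le\frac{(C-1)\ln2}{\gamma}-\lambda\|\hat{\mathbf{W}}_\gamma^u-\bar{\mathbf{W}}^u\|^2 .$$

This proves (B) and (C). The argument for part (1) shows that two smooth minimizers share $\mathbf{W}^u$ and every $t_{1,c}$. They therefore differ only by a common shift of the intercepts.

## 5. Concluding Remarks

Table 1 lists what each proof requires. The earlier proofs are not long, so the saving is mainly in the number of ingredients. They establish three global properties of the objectives: uniform closeness, quadratic growth and strict convexity. The present proof uses one identity for an explicit quadratic, and it looks at $O_\gamma$ only at its minimizers.

*Table 1. Ingredients of the three proofs*

| Claim | Zhang et al. (2003) | Standard route (Section 2.3) | Theorem 2 |
|---|---|---|---|
| (A) | Positive definite Hessian | Strict convexity of $O_\gamma$ | Identity $(*)$, used twice |
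| (B) | Uniform convergence | Uniform convergence | One chain through $(*)$ and Proposition 1 |
| (C) | (B), the Hessian, and Taylor's theorem | Uniform convergence and a quadratic growth lemma adapted to the intercept | The same chain |

The proof of Theorem 2 works for any differentiable loss $h(t)\ge t_+$ whose slope is strictly increasing with values in $[0,1]$, with $h(0)$ in place of $\ln2/\gamma$. This includes the two smooth hinge losses of Luo et al. (2021). Like the original theorem, it concerns exact minimizers and not the iterates of a particular algorithm.

## Appendix

**Existence of minimizers.** Suppose that both labels occur. If $O_{svm}(\mathbf{w})\le M$, then $\|\mathbf{w}^u\|\le\sqrt{M/\lambda}$ and $t_i(\mathbf{w})\le nM$ for every $i$. Hence

$$y_ib\ge1-nM-\|\mathbf{x}_i^u\|\sqrt{M/\lambda}.$$

A positive example bounds $b$ from below and a negative one bounds it from above. So the sublevel sets of $O_{svm}$ are bounded, and so are those of $O_\gamma\ge O_{svm}$. Both objectives are continuous, and thus attain their minima.

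In the multiclass case, $\|\mathbf{W}^u\|$ is bounded in the same way, and $t_{i,c}\le nM$ bounds the intercept difference $b_c-b_{y_i}$ from above. Since every class occurs, all differences of intercepts are bounded. A common shift of the intercepts changes neither objective, so we may fix $b_1=0$ and conclude as before.

If all binary labels equal $y$, then increasing $yb$ strictly decreases $O_\gamma$, so $O_\gamma$ has no minimizer. In that case $\min O_{svm}=0$, and every SVM solution has $\bar{\mathbf{w}}^u=\mathbf{0}$.

**The intercept.** Zhang et al. (2003) remark in a footnote that the full vector $\hat{\mathbf{w}}_k$ approaches the set of SVM solutions. This also follows. By the chain in Theorem 2, $O_{svm}(\hat{\mathbf{w}}_k)\le O_{svm}(\bar{\mathbf{w}})+\ln2/k$. The sequence therefore lies in a bounded sublevel set, and each of its cluster points minimizes $O_{svm}$. ■
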